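\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\maj}{maj}
\def\epsilon{\varepsilon}
\def\T{\mathcal{T}}

\title{The noise floor of cumulative metrics of calibration\\ with few draws per bin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicted probabilities get checked against random outcomes, so even flawless predictions appear somewhat miscalibrated. When every bin holds a bounded number of draws, this ``noise floor'' of the binned metrics does not decay with the sample size $n$. The floor of the cumulative (Kolmogorov--Smirnov and Kuiper) metrics decays like $n^{-1/2}$. How much further can it be lowered?

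We find the exact order. Suppose that the outcomes are independent, that every predicted probability is used a fixed number $\nu$ of times, and that a fixed fraction of the predictions stay away from 0 and 1. Then the least worst-case bias of any estimate of either cumulative metric is of order $n^{-\nu/(\nu+1)}$. If the standard deviation must be at most $e^D/\sqrt n$, where $D\ge1$, then the least bias is of order $n^{-\nu/(\nu+1)}+(nD)^{-1/2}$. We also treat bins of unequal, bounded sizes, and obtain the minimax error for the average of a cumulative metric over many data sets. As measures of the size of miscalibration, the cumulative metrics thus have their own trade-off between resolution and noise. The estimates that attain the bounds are theoretical constructions, not efficient algorithms.
\end{abstract}

\section{Introduction}

Consider a million predictions in which every stated probability of success occurs exactly twice, and suppose that all of them are right. A binned metric that gives each pair its own bin reports an error of order 1. A cumulative metric reports an error of order $10^{-3}$. Could another statistic come closer to 0 on average, while also staying that close to the true cumulative error whenever the predictions are wrong? Ignoring constant factors, $10^{-4}$ turns out to be attainable, and nothing smaller is.

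In general, we observe independent Bernoulli responses $R_1,\dots,R_n$ at fixed scores (predicted probabilities) $S_1\le\dots\le S_n$. The empirical cumulative calibration errors ECCE-MAD and ECCE-R are the maximum absolute value and the range of $\frac1n\sum_{i\le k}(R_i-S_i)$ over $0\le k\le n$. Arrieta-Ibarra, Gujral, Tannen, Tygert, and Xu~\cite{source} show that, under perfect calibration, the binned metrics stay away from 0 when the number of draws per bin is bounded, whereas the ECCEs are $O(n^{-1/2})$.

Subtracting a constant would remove the expected error under perfect calibration, at the expense of other distributions. We therefore take the noise floor of a statistic to be its worst-case bias as an estimate of the true cumulative error. Bins enter only to specify the resolution at which the true miscalibration may vary: it is arbitrary from bin to bin and nearly constant inside the bins. For example, the bins may be the groups of tied scores.

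Suppose that the sizes of the bins are bounded, that $m_\nu$ bins contain exactly $\nu$ draws, and that a fixed fraction of the bins of each size have scores away from 0 and 1. Our main result, Theorem~\ref{main}, says that for large $n$ the lowest floor among all statistics with standard deviation at most $e^D/\sqrt n$, where $1\le D\le\infty$, is of order
\begin{equation}
\label{rate}
\frac Wn+\frac1{\sqrt{nD}},\qquad\text{where}\quad W=\max_\nu\,(m_\nu)^{1/(\nu+1)}.
\end{equation}
With one, two, or three draws per bin, the first term is of order $n^{-1/2}$, $n^{-2/3}$, or $n^{-3/4}$. Replacing $D$ with $\log K$ gives the minimax root-mean-square error for the average cumulative error of $K$ independent data sets (Corollary~\ref{many}).

The cumulative metrics appear also in~\cite{gupta} and, as the ``cutoff calibration error,'' in~\cite{rossellini}, which bounds the error of the plug-in estimate by $O(n^{-1/2})$. Work on reducing bias in calibration has concentrated on binned or squared errors~\cite{kumar,lee,roelofs}. In particular, Chatterjee and Barber~\cite{chatterjee} multiply neighboring residuals to estimate the squared error with bias $O(1/n)$ when the miscalibration has bounded variation. The squared error is a polynomial in the unknown probabilities, which a cumulative error is not.

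The closest methods are those of Lepski, Nemirovski, and Spokoiny~\cite{lepski} and of Cai and Low~\cite{cai} for sums of absolute values. Our lower bound $1/\sqrt{nD}$ is an application of their method, and a qualitative price for reducing bias goes back to~\cite{doss}. The fact that $\nu$ draws reveal only $\nu$ moments is central to~\cite{tian}. The contributions here are the lower bound $W/n$ and the construction that attains both terms of~(\ref{rate}). The construction cannot proceed one variable at a time as in~\cite{cai,lepski}, since a maximum of partial sums is not additive. We credit other borrowed tools where they appear.

Section~\ref{methods} proves the bounds. Section~\ref{results} applies them to several kinds of data and describes their limitations. Section~\ref{conclusion} concludes.

\section{Methods}
\label{methods}

The expected value of any statistic is a polynomial whose degree in the miscalibration of a bin is at most the number of draws in that bin. The problem is thus to approximate a maximum of partial sums by polynomials of low degree in each variable. Subsection~\ref{defs} sets the notation. Subsection~\ref{lower} shows that such polynomials must round off the corner of the maximum over a width of order $W$. Subsection~\ref{upper} builds statistics that round it off no more than necessary. Subsection~\ref{consequences} combines the two.

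\subsection{Definitions}
\label{defs}

The scores lie in $[0,1]$ and may be tied. We write $p_k=\E R_k$, $\delta_k=p_k-S_k$, and $Y_k=R_k-S_k$. For $x\in\mathbb R^n$, let $X_k=x_1+\dots+x_k$ and $X_0=0$. A function $F:\mathbb R^n\to\mathbb R$ is {\it cumulative} if
\begin{equation}
\label{lip}
|F(x)-F(x')|\le2\max_k|X_k-X_k'|.
\end{equation}
Its empirical value is $F(Y)/n$ and its true value is $\theta(p)=F(\delta)/n$. The ECCE-MAD corresponds to $F(x)=\max_k|X_k|$ and the ECCE-R to $F(x)=\max_kX_k-\min_kX_k$, with $0\le k\le n$.

The indices are divided into $m$ consecutive bins of sizes $n_1,\dots,n_m$. As above, $m_\nu$ is the number of bins of size $\nu$, and $W$ is given by~(\ref{rate}). Let $v_j(x)$ be the largest minus the smallest entry of $x$ in bin $j$. The distributions under consideration are
\begin{equation}
\mathcal P=\Bigl\{p\in[0,1]^n:\ \sum_{j=1}^mv_j(\delta)\le2\Bigr\}.
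\end{equation}
If the scores within each bin are tied, then $\mathcal P$ contains $p_k=r(S_k)$ for every function $r:[0,1]\to[0,1]$. For arbitrary scores and bins, it contains $p_k=r(S_k)$ for every nondecreasing $r$.

A statistic $T$ is any real function of the responses, and may depend on the scores and bins. For $1\le D\le\infty$, the {\it noise floor} is
\begin{equation}
b(D)=\inf_T\ \sup_{p\in\mathcal P}\,|\E_pT-\theta(p)|,
\end{equation}
where $T$ ranges over the statistics whose standard deviation is at most $e^D/\sqrt n$ for every $p\in\mathcal P$. We write $\|\cdot\|_\rho$ for the $L^\rho$ norm of a random variable and $\mathsf e_k$ for the elementary symmetric polynomial of degree $k$.

\subsection{Lower bounds}
\label{lower}

In this subsection, $F$ corresponds to either the ECCE-MAD or the ECCE-R.

\subsubsection{Few draws per bin}

The first theorem limits every statistic, however large its variance. Its proof begins with symmetrization in the manner of~\cite{minsky}.

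\begin{theorem}
\label{lowerdraws}
Suppose that $3q$ of the bins each contain exactly $\nu$ scores, all in $[a,1-a]$, where $a>0$. Let $L=\lfloor q/(2(\nu+1)^2)\rfloor$ and $w=\lfloor L^{1/(\nu+1)}\rfloor$. There is a finite subset of $\mathcal P$, on which $\delta$ is constant in every bin, such that every statistic has absolute bias at least
\begin{equation}
\frac{a\,w}{12(\nu+1)\,n}
\end{equation}
somewhere on that subset.
\end{theorem}

\begin{proof}
We may assume that $L\ge1$. Set $\eta=a/(\nu+1)$, $i=\lfloor(\nu-1)/2\rfloor$, $s_1=L(\nu+1)^2$, and $s_0=s_1+(i+1)w$. Note that $s_0\le s_1+(\nu+1)w\le q$.

Let $\delta$ equal $\eta s_0/q$ on the first $q$ of the given bins, $-\eta s_0/q$ on the next $q$, and $\eta u_1,\dots,\eta u_q$ on the last $q$, where $u\in\{0,1,\dots,\nu+1\}^q$. Let $\delta$ vanish elsewhere. Since $|\delta_k|\le a$, these distributions belong to $\mathcal P$. The partial sums of $\delta$ rise, return to 0, and rise again. For both metrics, therefore,
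\[
\theta=\frac{\nu\eta}{n}f(s),\qquad\text{where}\quad s=u_1+\dots+u_q\quad\text{and}\quad f(s)=\max(s_0,s).
\]

Suppose that $T$ has absolute bias at most $\nu\eta\beta/n$ on this family. Then $G(u)=n\E T/(\nu\eta)$ is within $\beta$ of $f(s)$. As $\E T$ is affine in each $p_k$, the function $G$ is a polynomial of degree at most $\nu$ in each $u_j$. Averaging over permutations of $u$ preserves both properties, so we may take $G$ to be symmetric.

We can then write $G=G(s,\mu)$, where $\mu=(\mu_2,\dots,\mu_{\nu+1})$ and $\mu_k$ counts the entries of $u$ equal to $k$. Every $\mu\in\{0,\dots,L\}^\nu$ is compatible with every integer $s\in[s_1,q]$: the required number of ones, $s-\sum_kk\mu_k$, is nonnegative, and the number of nonzero entries is at most $s$. When $s<q$, some entry is 0. The difference of order $\nu+1$ in that entry vanishes, so that
\begin{equation}
\label{pde}
\sum_{k=0}^{\nu+1}(-1)^k\binom{\nu+1}{k}G(s+k,\mu+\iota_k)=0
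\end{equation}
for $s_1\le s\le q-\nu-1$ and $\mu\in\{0,\dots,L-1\}^\nu$. Here $\iota_0=\iota_1=0$, and for $k\ge2$ adding $\iota_k$ increases $\mu_k$ by 1.

Let $g(s)$ be the average of $G(s,\mu)$ over the box $\{0,\dots,L-1\}^\nu$, so that $|g-f|\le\beta$. Shifting the box by $\iota_k$ exchanges one face for another, and all values on both faces are within $\beta$ of the same number. The shift therefore changes the average by at most $2\beta/L$. Write $\Delta_hg(s)=g(s+h)-g(s)$. Averaging~(\ref{pde}) gives
\[
|\Delta_1^{\nu+1}g(s)|\le2^{\nu+2}\beta/L\qquad\text{for }s_1\le s\le q-\nu-1.
\]
Now $\Delta_w^{\nu+1}g(s_1)$ is a sum of $w^{\nu+1}\le L$ such differences. Hence
\[
|\Delta_w^{\nu+1}f(s_1)|\le2^{\nu+2}\beta+2^{\nu+1}\beta=6\cdot2^\nu\beta.
\]
On the other hand, $\Delta_w^2f(s_1+kw)$ equals $w$ for $k=i$ and 0 for all other integers $k$. Thus
\[
|\Delta_w^{\nu+1}f(s_1)|=\binom{\nu-1}{i}w\ge\frac{2^{\nu-1}w}{\nu}.
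\]
It follows that $\beta\ge w/(12\nu)$, as required.
\end{proof}

\subsubsection{Limited variance}

We use Lemma~1 of~\cite{cai}, together with Bernstein's theorem on approximating $|u|$, as quoted there. They give an absolute constant $c_0>0$ such that, for every positive even $L$, there are two probability measures on $[-1,1]$ whose moments agree through order $L$ and whose means of $|u|$ differ by at least $c_0/L$. Let $V=\sum_kS_k(1-S_k)$.

\begin{lemma}
\label{priors}
Let $L\le36V$ be positive and even, and let $\Theta=\sqrt{LV}/(6n)$. There are two priors on distributions $p_k=r(S_k)$, with $r$ nondecreasing and $0\le\theta\le\Theta$, whose means of $\theta$ differ by at least $c_0\Theta/L$. The likelihood ratios $\ell_0$ and $\ell_1$ of the two mixtures, relative to perfect calibration, satisfy $\|\ell_1-\ell_0\|_2\le e^{-L}$ under perfect calibration.
\end{lemma}

\begin{proof}
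Take $r(s)=s+us(1-s)$, and draw $u$ from the two measures above, scaled to $[-\tau,\tau]$ with $\tau=\sqrt{L/V}/6\le1$. Then $r$ is nondecreasing and $\theta=|u|V/n$, which gives the claims about $\theta$. Given $u$, the likelihood ratio is $\prod_k(1+uY_k)=\sum_ku^k\mathsf e_k(Y)$. Under perfect calibration the $\mathsf e_k(Y)$ are orthogonal, with $\|\mathsf e_k(Y)\|_2^2\le V^k/k!$. Therefore
\[
\|\ell_1-\ell_0\|_2^2\le4\sum_{k>L}\frac{(L/36)^k}{k!}\le4\sum_{k>L}(e/36)^k\le e^{-2L}.\qedhere
\]
\end{proof}

The lemma supplies the second term of~(\ref{rate}).

\begin{corollary}
\label{lowervar}
If $V\ge an$ with $a>0$, then $b(D)\ge c/\sqrt{nD}$ for $1\le D\le cn$, where $c>0$ depends only on $a$.
\end{corollary}

\begin{proof}
The means of $T$ under the two mixtures differ by the covariance of $T$ and $\ell_1-\ell_0$ under perfect calibration. This is at most $e^{D-L}/\sqrt n$ in absolute value. Hence
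\[
2b(D)\ge\frac{c_0\sqrt a}{6\sqrt{nL}}-\frac{e^{D-L}}{\sqrt n}.
\]
Take $L$ to be the least even integer above a sufficiently large multiple of $D$.
\end{proof}

\subsection{Upper bounds}
\label{upper}

In this subsection the scores are arbitrary and every bin has size at most $N$. The letter $C$ denotes constants that depend only on $N$ and may change from line to line.

\subsubsection{A family of statistics}

Set $\gamma=1/(16(N+1))$ and $\rho=2/\gamma$. Let $B\ge2$ be the absolute integer of Lemma~\ref{or} below. We will smooth $F$ using noise with the following density.

\begin{lemma}
\label{kernel}
There is a smooth, positive probability density $\psi$ on $\mathbb R$, with a finite moment of order $\rho$, such that $|\psi^{(k)}|\le2^{-k/2}\psi$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Every derivative of $(\sin y)/y=\frac12\int_{-1}^1e^{iyt}\,dt$ is at most $\min(1,2/|y|)$ in absolute value, by integration by parts. So $f(y)=((\sin y)/y)^{2\rho}$ satisfies $|f^{(k)}(y)|\le(2\rho)^k\min(1,2/|y|)^{2\rho}$. The function $\psi_0(y)=f(y)+f(y+\pi/2)$ lies between two positive multiples of $(1+|y|)^{-2\rho}$. Thus $|\psi_0^{(k)}|\le C^k\psi_0$. Dilate and normalize $\psi_0$.
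\end{proof}

As in private counting~\cite{dwork}, the noise is attached to the nodes of a tree. Place bin $j$ at the point $\sum_{i<j}1/(Nm_{n_i})$ of $[0,1)$. Let $H$ be the least integer with $B^H\ge Nm$. For $0\le l\le H$, the {\it nodes} at level $l$ are the intervals $[(i-1)B^{-l},iB^{-l})$ with $1\le i\le B^l$. The nodes at level $H$ are the {\it leaves}. We write $j\in I$ when bin $j$ lies in node $I$.

Bins of size $\nu$ are at least $1/(Nm_\nu)$ apart, and any two bins are at least $1/(Nm)$ apart. So a leaf contains at most one bin, and a node at level $l$ contains
\begin{equation}
\label{counts}
\text{at most }Nm_\nu B^{-l}+1\text{ bins of size }\nu,\qquad\text{and at most }CmB^{-l}\text{ bins in all.}
\end{equation}

Fix a precision $\epsilon\ge AW$ and an integer $t_*\ge0$. A {\it coordinate} is a pair $\alpha=(t,I)$, where $0\le t\le t_*$ and $I$ is a node. For $I$ at level $l$, define
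\begin{equation}
\lambda_\alpha=\Bigl(\frac34\Bigr)^t\frac{B^{\gamma l}}{\epsilon}\qquad\text{and}\qquad\Lambda_l=\frac4{1-B^{-\gamma}}\cdot\frac{B^{\gamma l}}{\epsilon}.
\end{equation}
Write $\alpha\ni j$ when $j\in I$. The sum of $\lambda_\alpha$ over all $\alpha\ni j$ at levels up to $l$ is at most $\Lambda_l$. Since $m\le NW^{N+1}$, we have $B^{\gamma H}\le CW^{1/16}$. We take $A\ge1$ sufficiently large in terms of $N$, so that in particular
\begin{equation}
\label{small}
\Lambda_H\le\epsilon^{-1/2}\le A^{-1/2}.
\end{equation}
Increasing $A$ further affects none of the constants in the estimates stated in terms of $\epsilon$ below.

Let $Z$ be a random vector with density $\kappa(y)=\prod_\alpha\kappa_\alpha(y_\alpha)$, where $\kappa_\alpha(y)=\lambda_\alpha\psi(\lambda_\alpha y)$. Let $s(x)$ be the vector whose coordinate $(t,I)$ is the sum of the entries of $x$ in the bins of $I$.

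For $0\le i\le B^H$, the interval $[0,iB^{-H})$ is the disjoint union of the maximal nodes that it contains, and there are at most $B$ of these per level. Let $\Xi_i^t(y)$ be the sum of $y_{(t,I)}$ over those nodes. As $i$ varies, $\Xi_i^t(s(x))$ runs through 0 and the partial sums of $x$ at the ends of the bins. Moreover,
\begin{equation}
\label{noise}
\Bigl\|\max_i|\Xi_i^t(Z)|\Bigr\|_\rho\le C\sum_{l=0}^HB^{l/\rho}\,(4/3)^t\epsilon B^{-\gamma l}\le C(4/3)^t\epsilon.
\end{equation}

Let $x^j$ list the entries of $x$ in bin $j$. With $\nu=n_j$, set
\begin{equation}
P_j(w)=\sum_{k=0}^{\nu}\frac{(\nu w)^k}{k!}\binom\nu k^{-1}\mathsf e_k(x^j).
\end{equation}
When the entries of $x^j$ are equal, this is the Taylor polynomial of degree $\nu$ for $\exp(w\,\mathsf e_1(x^j))$. For a measurable function $\Phi$ of at most linear growth, define
\begin{equation}
\T_\Phi(x)=\int\Phi(y)\Biggl[\,\prod_{j=1}^mP_j\Bigl(-\sum_{\alpha\ni j}\partial_\alpha\Bigr)\kappa\Biggr](y)\,dy.
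\end{equation}
This is linear in $\Phi$ and affine in each entry of $x$. By independence of the responses,
\begin{equation}
\label{unbiased}
\E\T_\Phi(Y)=\T_\Phi(\delta).
\end{equation}
The next lemma will control both the bias and the variance.

\begin{lemma}
\label{key}
Let $x\in[-1,1]^n$ and $f\in\mathbb R$, and suppose that $\Phi$ depends only on the coordinates in a set $\mathcal A$. Then
\begin{equation}
|\T_\Phi(x)-f|\le\|\Phi(s(x)+Z)-f\|_2\,\exp\Bigl(\sum_{\alpha\in\mathcal A}\min(d_\alpha,d_\alpha^2)\Bigr),
\end{equation}
where, for $\alpha=(t,I)$ at level $l$,
\begin{equation}
\label{d}
d_\alpha=C(3/4)^t\sum_{j\in I}\bigl(\Lambda_l^{n_j+1}+v_j(x)\Lambda_l^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Derivatives of $\kappa_\alpha$ integrate to 0, so integrating out a coordinate outside $\mathcal A$ deletes both $\kappa_\alpha$ and $\partial_\alpha$. We may therefore assume that all coordinates lie in $\mathcal A$. Define the entire functions
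\[
g_j(w)=P_j(w)\exp(-w\,\mathsf e_1(x^j))\qquad\text{and}\qquad M(\zeta)=\prod_jg_j\Bigl(\sum_{\alpha\ni j}\zeta_\alpha\Bigr).
\]
Then $\prod_jP_j(\sum_{\alpha\ni j}\zeta_\alpha)=M(\zeta)\exp(s(x)\cdot\zeta)$. By Lemma~\ref{kernel}, substituting $-\partial$ for $\zeta$ in an entire function and applying the result to $\kappa$ gives a series dominated by a multiple of $\kappa$. The substitution respects products, and by Taylor's theorem the exponential becomes translation by $s(x)$. Since $M(-\partial)\kappa$ integrates to $M(0)=1$,
\begin{equation}
\label{shift}
\T_\Phi(x)-f=\E\Bigl[\bigl(\Phi(s(x)+Z)-f\bigr)\,\frac{M(-\partial)\kappa}{\kappa}(Z)\Bigr].
\end{equation}

Now let the $\zeta_\alpha$ be independent and uniform on the complex circles $|\zeta_\alpha|=\lambda_\alpha$. For $k\ge1$, the variable $(\kappa_\alpha^{(k)}/\kappa_\alpha)(Z_\alpha)$ has mean 0 and absolute value at most $2^{-k/2}\lambda_\alpha^k$. Hence, for any coefficients $a_k$,
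\[
\Bigl\|\sum_{k\ge0}a_k(-1)^k\frac{\kappa_\alpha^{(k)}}{\kappa_\alpha}(Z_\alpha)\Bigr\|_2^2
\le|a_0|^2+\Bigl(\sum_{k\ge1}|a_k|\lambda_\alpha^k2^{-k/2}\Bigr)^2
\le\sum_{k\ge0}|a_k|^2\lambda_\alpha^{2k}=\Bigl\|\sum_{k\ge0}a_k\zeta_\alpha^k\Bigr\|_2^2.
\]
A tensor product of contractions between Hilbert spaces is a contraction, so
\begin{equation}
\label{hardy}
\Bigl\|\frac{M(-\partial)\kappa}{\kappa}(Z)\Bigr\|_2\le\|M(\zeta)\|_2.
\end{equation}

It remains to bound the right-hand side. Replacing the entries of $x^j$ with their mean preserves the constant and linear coefficients of $P_j$, and changes the others by at most $Cv_j(x)$. Thus
\[
|g_j(w)-1|\le C\bigl(|w|^{n_j+1}+v_j(x)|w|^2\bigr)\qquad\text{for }|w|\le1.
\]
So $\log g_j$ is analytic and obeys a bound of the same form on a disk whose radius depends only on $N$. By~(\ref{small}), that radius exceeds $2\Lambda_H$ when $A$ is large. Cauchy's estimate gives $|(\log g_j)'(w)|\le C(\Lambda_l^{n_j}+v_j(x)\Lambda_l)$ for $|w|\le\Lambda_l$.

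Reveal the $\zeta_\alpha$ one at a time, in order of nondecreasing level. After each step, evaluate $\operatorname{Re}\sum_j\log g_j(\sum_{\alpha\ni j}\zeta_\alpha)$ with the unrevealed variables set to 0. By the mean-value property this process is a martingale. It starts at 0 and ends at $\log|M(\zeta)|$, and its increment $\xi$ at $\alpha$ satisfies $|\xi|\le d_\alpha$. The conditional mean of $e^{2\xi}$ is at most $e^{2d_\alpha}$, and is also at most $e^{2d_\alpha^2}$ by Hoeffding's lemma. Therefore $\E|M(\zeta)|^2\le\exp(2\sum_\alpha\min(d_\alpha,d_\alpha^2))$. Combine this with~(\ref{shift}), (\ref{hardy}), and the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Few draws per bin}

The errors from different nodes add in squares in Lemma~\ref{key}. As a result, the many levels of the tree cost only a constant factor.

\begin{lemma}
\label{bias}
For every $p\in\mathcal P$,
\[
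|\E_p\T_\Phi(Y)-F(\delta)|\le C\,\|\Phi(s(\delta)+Z)-F(\delta)\|_2.
\]
\end{lemma}

\begin{proof}
By~(\ref{unbiased}) and Lemma~\ref{key}, it suffices to show that $\sum_\alpha d_\alpha^2\le C$ for $x=\delta$. The nodes at each level partition the bins, and $\sum_jv_j(\delta)\le2$. So~(\ref{counts}) and~(\ref{d}) give
\[
\sum_\alpha d_\alpha^2\le C\sum_{l=0}^H\Bigl(\Lambda_l^4+\sum_{\nu=1}^N\bigl(m_\nu^2B^{-l}+m_\nu\bigr)\Lambda_l^{2\nu+2}\Bigr).
\]
We have $m_\nu\le\epsilon^{\nu+1}$, and hence
\[
m_\nu^2B^{-l}\Lambda_l^{2\nu+2}\le CB^{-l+2\gamma(N+1)l}=CB^{-7l/8}.
\]
By~(\ref{small}), both $\Lambda_l^4$ and $m_\nu\Lambda_l^{2\nu+2}\le(\epsilon\Lambda_l^2)^{\nu+1}$ are at most $B^{-2\gamma(H-l)}$. These geometric series have bounded sums.
\end{proof}

This matches Theorem~\ref{lowerdraws}, and applies to more than the two ECCEs.

\begin{theorem}
\label{upperdraws}
If every bin has size at most $N$, then $b(\infty)\le CW/n$ for every cumulative $F$.
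\end{theorem}

\begin{proof}
Take $\epsilon=AW$ and $t_*=0$. For $1\le k\le n$, choose $i(k)$ so that $[0,i(k)B^{-H})$ contains exactly the bins that end at or before index $k$. Let $\Phi(y)$ be the value of $F$ at the vector whose partial sums are $\Xi^0_{i(k)}(y)$. By~(\ref{lip}) and~(\ref{noise}), $\|\Phi(s(\delta)+Z)-F(\delta)\|_2\le2N+C\epsilon$. Apply Lemma~\ref{bias} to $T=\T_\Phi(Y)/n$.
\end{proof}

\subsubsection{Limited variance}

To control the variance, we replace $\Phi$ with a sum of functions that each depend on few nodes per level. Nisan and Szegedy~\cite{nisan} showed that a multilinear polynomial of degree $O(\sqrt B)$ approximates the logical OR of $B$ bits to within $1/3$ on $\{0,1\}^B$. The following lemma iterates their polynomial. The error reduction is the standard one for robust polynomials~\cite{buhrman}, and the recursion resembles that of~\cite{aaronson}. A node counts as one of its own ancestors.

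\begin{lemma}
\label{or}
There is an absolute integer $B\ge2$ with the following property. For all integers $J,t\ge0$ there is a polynomial $\Omega_t$, in bits $z_I$ indexed by the nodes at level $J$, such that:
\begin{enumerate}
\item its values on bits lie in $[0,1]$ and are within $4^{-t}$ of the OR of the bits;
\item the absolute values of its coefficients sum to at most $\exp(C(t+1)B^{2J/3})$;
\item for each $l\le J$, the variables of any one monomial have at most $C(t+1)B^{2l/3}$ ancestors at level $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the polynomial of~\cite{nisan} to obtain a multilinear $\omega$ whose values on bits lie in $[0,1]$ and are within $2/5$ of the OR. Its value at a point of $[0,1]^B$ is its mean over independent bits with those probabilities.

Let $\maj_k(z)$ be the probability that a binomial variable with parameters $k$ and $z$ exceeds $k/2$. This polynomial has degree at most $k$, and its absolute coefficients sum to at most $3^k$. By Hoeffding's inequality, it maps points of $[0,1]$ within $0.45$ of an endpoint to within $e^{-k/200}$ of that endpoint.

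Choose $k=O(\log B)$ with $Be^{-k/200}\le0.05$. Then $\omega(\maj_k(z_1),\dots,\maj_k(z_B))$ maps $[0,1]^B$ into $[0,1]$. If each input is within $0.45$ of a bit, then the output is within $0.45$ of the OR of those bits. The degree is $O(\sqrt B\log B)$, and we fix $B$ so large that it is at most $B^{2/3}$.

Compose this polynomial with itself along the tree, from level $J$ to the root. Each monomial at a node is a product of at most $B^{2/3}$ monomials from its children. By induction, a monomial at the root involves at most $B^{2l/3}$ nodes at level $l$, and the absolute coefficients sum to at most $\exp(CB^{2J/3})$. Finally, apply $\maj_{400(t+1)}$ to the output.
\end{proof}

We can now attain both terms of~(\ref{rate}) at once.

\begin{theorem}
\label{uppervar}
If every bin has size at most $N$, then for both the ECCE-MAD and the ECCE-R,
\[
b(D)\le C\Bigl(\frac Wn+\frac1{\sqrt{nD}}\Bigr)\qquad\text{for all }1\le D\le\infty.
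\]
\end{theorem}

\begin{proof}
Set $\epsilon=A\max(W,\sqrt{m/D})$ and $Q=m/\epsilon^2$, so that $Q\le D/A^2$. We seek an admissible statistic with absolute bias at most $C\epsilon/n$.

By~(\ref{lip}), the empirical value $F(Y)/n$ has standard deviation at most $1/\sqrt n$ (the Efron--Stein inequality) and absolute bias at most $2/\sqrt n$ (Doob's inequality). This suffices if $Q<1$, since then $n<N\epsilon^2$. So assume that $Q\ge1$.

Let $t_*$ be the least integer with $(4/3)^{t_*}\ge Q$. Let $J$ be the least integer with $B^J\ge Q^{5/4}$, or $H$ if that is smaller. Until the last step, we take $F(x)=\max_{\chi\in\Sigma}\max_k\chi X_k$ for a nonempty set $\Sigma\subseteq\{-1,1\}$. The ECCE-MAD is of this form, and the ECCE-R is a sum of two such functions. Define
\[
\Psi_t(y)=\max_{\chi\in\Sigma}\max_i\chi\,\Xi_i^t(y)\qquad\text{and}\qquad h_t=(3/2)^t\epsilon.
\]
For $x\in[-1,1]^n$, the errors $\mathcal E_t=|\Psi_t(s(x)+Z)-F(x)|$ satisfy, by~(\ref{noise}),
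\begin{equation}
\label{errors}
\|\mathcal E_t\|_\rho\le C(4/3)^t\epsilon=C(8/9)^th_t.
\end{equation}

{\it Step 1: a randomized search.}
Given $y$, start from $U_{t_*}=\Psi_{t_*}(y)$ and do the following for $t=t_*-1,\dots,0$. For each node $I$ at level $J$, let the bit $z_I$ indicate whether $\chi\,\Xi_i^t(y)>U_{t+1}$ for some $\chi\in\Sigma$ and some $i$ such that either $i=0$ or the $i$th leaf lies in $I$. The OR of these bits indicates whether $\Psi_t(y)>U_{t+1}$. Set $U_t=U_{t+1}+h_t$ with probability $\Omega_t(z)$, and $U_t=U_{t+1}-h_t$ otherwise. Let $\Phi(y)$ be the mean of $U_0$ over these random moves.

{\it Step 2: the bias.}
Run the search at $y=s(x)+Z$. Call $t$ {\it bad} if $\mathcal E_t>h_t$, or if $t<t_*$ and the direction of the move disagrees with the OR. Since $(8/9)^\rho\le1/4$, Lemma~\ref{or} and~(\ref{errors}) show that $t$ is bad with probability at most $C4^{-t}$.

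If none of $t_*,\dots,t$ is bad, then $|U_t-F(x)|\le2h_t$. This is clear for $t=t_*$. For smaller $t$, the distance before the move is at most $2h_{t+1}=3h_t$ by induction, and the move is toward $F(x)$ unless that distance is at most $h_t$.

Consequently, if the largest bad index is $t<t_*$, then $|U_0-F(x)|\le3h_t+\sum_{t'\le t}h_{t'}\le6h_t$. If $t_*$ is bad, then $|U_0-F(x)|\le3\mathcal E_{t_*}$, and this case contributes at most $9h_{t_*}^2\E(\mathcal E_{t_*}/h_{t_*})^\rho\le Ch_{t_*}^24^{-t_*}$ to the mean square. By Jensen's inequality,
\[
\|\Phi(s(x)+Z)-F(x)\|_2^2\le C\sum_{t\ge0}h_t^24^{-t}\le C\epsilon^2.
\]
Lemma~\ref{bias} now gives $|\E_p\T_\Phi(Y)-F(\delta)|\le C\epsilon$ for all $p\in\mathcal P$.

{\it Step 3: expansion of $\Phi$.}
Write $\Phi-\Psi_{t_*}$ as a sum over the $2^{t_*}$ sequences of moves. Each term is a displacement of size at most $2h_{t_*}$ times a product of factors $\Omega_t$ or $1-\Omega_t$. Within one term, every threshold $U_{t+1}$ is $\Psi_{t_*}$ plus a constant. Expanding into monomials gives
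\[
\Phi=\Psi_{t_*}+\sum_ka_k\varphi_k,\qquad\sum_k|a_k|\le\epsilon\exp\bigl(C(t_*+1)^2Q^{5/6}\bigr)\le\epsilon e^{CQ},
\]
where each $\varphi_k$ takes only the values 0 and 1.

For $i\ge1$, each node used by $\Xi_i^t$ is either the root or a child of an ancestor of the $i$th leaf. By Lemma~\ref{or}, each $\varphi_k$ therefore depends only on the following coordinates, as does $\Psi_{t_*}$:
\begin{enumerate}
\item[(a)] those at levels $l>J$;
\item[(b)] those with $t=t_*$ and $l\le J$;
\item[(c)] at most $C(t+1)B^{2l/3}$ coordinates for each $t<t_*$ and $l\le J$.
\end{enumerate}

For any $x\in[-1,1]^n$, (\ref{counts}) and~(\ref{d}) give $d_\alpha\le C(3/4)^tQB^{-(1-2\gamma)l}$. Recall that $\gamma\le1/32$ and $B^J\le BQ^{5/4}$. Group~(a) is empty unless $B^J\ge Q^{5/4}$, in which case
\[
\sum_{\rm(a)}d_\alpha^2\le CQ^2B^{-(1-4\gamma)J}\le CQ.
\]
For the other two groups,
\[
\sum_{\rm(b)}d_\alpha\le CB^{2\gamma J}\le CQ,\qquad
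\sum_{\rm(c)}d_\alpha\le CQ\sum_{t\ge0}(t+1)(3/4)^t\sum_{l\ge0}B^{-(1/3-2\gamma)l}\le CQ.
\]
Apply Lemma~\ref{key} to each $\varphi_k$ with $f=0$. Apply it also to $\Psi_{t_*}$ with $f=F(x)$, noting that $\|\mathcal E_{t_*}\|_2\le CQ\epsilon$. Adding the results gives
\begin{equation}
\label{uniform}
|\T_\Phi(x)-F(x)|\le\epsilon e^{CQ}\qquad\text{for all }x\in[-1,1]^n.
\end{equation}

{\it Step 4: the variance.}
Let $T=\T_\Phi(Y)/n$ for the ECCE-MAD, and let $T$ be the sum of two such statistics for the ECCE-R. By Step~2, its absolute bias is at most $C\epsilon/n$. Since $Q\ge1$, we have $\epsilon\le\sqrt n$. So by~(\ref{uniform}), $T$ is always within $2e^{CQ}/\sqrt n$ of the ECCE. Its standard deviation is thus at most $e^{C_1Q}/\sqrt n$, with $C_1$ depending only on $N$. Taking $A^2\ge C_1$ makes $C_1Q\le D$.
\end{proof}

\subsection{Consequences}
\label{consequences}

The lower and upper bounds together determine the noise floor.

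\begin{theorem}
\label{main}
Fix an integer $N\ge1$ and $0<a\le1/2$. Suppose that every bin has size at most $N$ and that, for each $\nu$, at least $am_\nu$ of the bins of size $\nu$ have all their scores in $[a,1-a]$. There are positive $c$, $C$, and $n_0$, depending only on $N$ and $a$, such that for both the ECCE-MAD and the ECCE-R,
\[
c\Bigl(\frac Wn+\frac1{\sqrt{nD}}\Bigr)\le b(D)\le C\Bigl(\frac Wn+\frac1{\sqrt{nD}}\Bigr)
\]
whenever $n\ge n_0$ and $1\le D\le\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{uppervar}. Since $n\le N^2W^{N+1}$, the size $\nu$ that attains the maximum in $W$ has $m_\nu$ large when $n$ is large. Theorem~\ref{lowerdraws} with $q=\lfloor am_\nu/3\rfloor$ then gives $b(D)\ge cW/n$. As $V\ge a^2n/2$, Corollary~\ref{lowervar} gives the other term for $D\le cn$. For larger $D$, that term is $O(1/n)$ and hence $O(W/n)$.
\end{proof}

Averaging over independent data sets removes variance but not bias, so the noise floor also governs a minimax error.

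\begin{corollary}
\label{many}
Consider $K\ge2$ independent data sets with the same scores and bins, which satisfy the hypotheses of Theorem~\ref{main} with $n\ge n_0$. Let their distributions be $p^{(1)},\dots,p^{(K)}\in\mathcal P$. For either ECCE, the minimax root-mean-square error in estimating $\frac1K\sum_i\theta(p^{(i)})$ is
\[
\frac Wn+\frac1{\sqrt{n\log K}},
\]
up to factors depending only on $N$ and $a$.
\end{corollary}

\begin{proof}
For the upper bound, average the statistics of Theorem~\ref{uppervar} with $D=\max(1,\frac14\log K)$. The standard deviation of the average is at most $eK^{-1/4}/\sqrt n$.

On the finite set of Theorem~\ref{lowerdraws}, the uniform distance from $\theta$ to the linear space of functions $p\mapsto\E_pT$ is at least $cW/n$. By duality, some signed measure of total variation 1 annihilates this space and integrates $\theta$ to at least $cW/n$. The space contains the constants, so doubling the positive and negative parts of the measure gives two priors. They induce the same law of the responses, while their means of $\theta$ differ by at least $2cW/n$. Draw the $p^{(i)}$ independently, all from one prior or all from the other. Any estimate has the same mean in both cases, so its error is at least $cW/n$ in one of them.

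For the other term, use the priors of Lemma~\ref{priors} instead. Let $L$ be the least even integer above a large multiple of $\log K$, so that $Ke^{-L}\le c_0/(2L)$. If $L>36V$, then this term is $O(1/n)$ and there is nothing to prove. Otherwise, the two laws of all the data are within $Ke^{-L}$ in total variation. Clipping an estimate to $[0,\Theta]$ does not increase its error, and then its two means differ by at most $c_0\Theta/(2L)$. Its error is therefore at least $c_0\Theta/(4L)\ge c/\sqrt{n\log K}$ in one of the two cases.
\end{proof}

\section{Results and discussion}
\label{results}

This section works out what the theorems say for three kinds of data, and then describes their scope.

\subsection{Distinct scores}

When the scores are distinct and the calibration curve $r$ is unrestricted, each observation is its own bin and $\mathcal P=[0,1]^n$. In this case the floor can be found exactly.

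\begin{theorem}
If every bin has size 1, then for either ECCE and every $D\ge1$, the floor $b(D)$ is half the largest bias of that ECCE. In particular, it is at least half the expected value of the ECCE under perfect calibration.
\end{theorem}

\begin{proof}
Suppose that $T$ has absolute bias at most $\beta$ everywhere. The responses are deterministic when $p\in\{0,1\}^n$, so $T$ is within $\beta$ of the ECCE for every outcome. The bias of the ECCE is then at most $2\beta$. Conversely, that bias is nonnegative because $F$ is convex. Subtracting half its maximum from the ECCE attains the bound and leaves the variance unchanged.
\end{proof}

So in the setting of~\cite{source}, with no further assumption on $r$, the best possible improvement in worst-case bias is a factor of 2.

\subsection{Tied scores}

Let the bins be the groups of tied scores, and assume the hypotheses of Theorem~\ref{main}. If every score occurs $\nu$ times, then $b(\infty)$ is of order $n^{-\nu/(\nu+1)}$. The ECCE computed after breaking ties at random still has bias of order $n^{-1/2}$, so it leaves unused the information that the ties provide.

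A vanishing fraction of untied scores can determine the floor. If about $n^{4/5}$ scores occur once and all others occur twice, then $b(\infty)$ is of order $n^{-3/5}$ rather than $n^{-2/3}$.

\subsection{Monotone calibration curves}

Monotonicity can take the place of ties.

\begin{corollary}
Fix $a>0$ and $0<\eta<1$. Consider $K$ independent data sets with the same $n$ scores, where $V\ge an$ and $2\le K\le\exp(n^{1-\eta})$. Suppose that each data set has its own unknown nondecreasing calibration curve. For large $n$ and either ECCE, the minimax root-mean-square error for the average true cumulative error is of order $(n\log K)^{-1/2}$, with constants depending only on $a$ and $\eta$.
\end{corollary}

\begin{proof}
Choose $\nu\ge2/\eta$ and divide the observations into bins of sizes $\nu$ and $\nu+1$. Then $W/n\le n^{-1+\eta/2}\le(n\log K)^{-1/2}$. The upper bound in the proof of Corollary~\ref{many} needs no condition on the scores, so it applies here. The last paragraph of that proof uses only nondecreasing curves, and $L\le36V$ for large $n$, so it gives the lower bound.
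\end{proof}

By comparison, the plain average of the ECCEs has error of order $n^{-1/2}$ under perfect calibration, however large $K$ is.

\subsection{Scope}

Theorem~\ref{upperdraws} covers every metric satisfying~(\ref{lip}). By summation by parts, this includes the smooth calibration error studied in~\cite{blasiok}. We prove matching lower bounds only for the two ECCEs. The constants depend on the largest size of a bin, and we have not determined the order of the floor when that size grows with $n$.

The gain in bias is expensive. By Theorem~\ref{main}, coming within a constant factor of $b(\infty)$ requires $D$ to be at least a multiple of $n/W^2$. Also, our statistics are defined by integrals of high dimension, and we give no efficient way to evaluate them. Finally, all the results concern estimating the size of miscalibration. They do not affect the validity of significance tests based on the ECCEs.

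\section{Conclusion}
\label{conclusion}

The number of draws per bin limits the cumulative metrics as well as the binned ones. For the binned metrics of~\cite{source}, a bounded number of draws produces a floor that never decays. For the cumulative metrics, it sets the exponent of the decay. With a fixed number $\nu$ of draws per bin and a fixed fraction of the scores away from 0 and 1, the floor can be lowered from $n^{-1/2}$ to $n^{-\nu/(\nu+1)}$ and no further. Within that range, lowering it by a large factor costs a variance that is exponential in the square of the factor. This supports using the ordinary ECCEs on a single data set, and shows how much can be gained when many data sets are averaged.

\end{document}
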